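# How Much Curvature Can an Adversary Hide? Tight Rates for Byzantine-Robust Learning with Bounded Second-order Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When workers have losses of similar curvature, local computation can replace much of the communication in distributed learning. It has been unclear how much of this gain survives when some workers are Byzantine. The closest existing guarantee is unaccelerated and gives the server a trusted loss of its own. We show that the entire gain survives, with no data at the server. For convex losses with exact gradients, we determine the min-max error up to constants as a function of the number of rounds $R$, the number of local steps $K$, the Byzantine fraction and the heterogeneity, whenever $R\gtrsim\log\log K$. It is the adversary-free rate plus a floor, and the floor can be positive even when all honest workers share a minimizer. For strongly convex objectives, we also determine the exact breakdown point.

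## 1 Introduction

A distributed learning system must limit its communication, and it must tolerate workers that misbehave. These goals conflict. Communication is saved by letting workers compute more on their own, but the server cannot check those computations. We study this conflict for the problem

$$\min_{x\in\mathbb R^d}\Big\{F(x):=\frac1{n-f}\sum_{i\in\mathcal H}F_i(x)\Big\}.\tag{1}$$

Here $\mathcal H$ is an unknown set of $n-f$ honest workers among $n$. The other $f$ workers are *Byzantine* and may send anything.

Without adversaries, the cost of communication is governed by the *second-order heterogeneity* $\tau$, which measures how much the local Hessians differ. After $R$ rounds the optimal error scales as $\tau/R^2$. Methods that only exchange gradients pay the smoothness constant $H$ in place of $\tau$, and $H$ can be much larger.

With adversaries, the server must replace averages by robust estimates. Their errors are chosen adversarially, and acceleration amplifies such errors (Devolder et al., 2014). Two questions follow. What accuracy is attainable under second-order heterogeneity, and can it be reached in the adversary-free number of rounds?

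### 1.1 Our Contributions

Let $\kappa=f/(n-2f)$. Let $B$ bound the norm of a minimizer, and let $\zeta_\star$ bound the disagreement of the honest gradients there. We prove that the min-max error is of order

$$\underbrace{\frac{HB^2}{K^2R^2}+\frac{\tau B^2}{R^2}}_{\text{adversary-free rate}}\;+\;\underbrace{\sqrt\kappa\,\zeta_\star B+\min\{\kappa H,\sqrt\kappa\,\tau\}B^2}_{\text{floor}},\tag{2}$$

capped at the trivial value $HB^2$ (Theorems 1 and 2). The upper bound requires $R\gtrsim\log\log K$. It is attained by a deterministic method that exchanges one vector with each worker per round. The floor applies to every protocol, and the first two terms apply to every zero-respecting protocol.

If $F$ is $\mu$-strongly convex, an error bound independent of $B$ is possible if and only if

$$\frac fn<\max\Big\{\frac{\mu^2}{2\mu^2+\tau^2},\ \frac{\mu}{H+\mu}\Big\}.\tag{3}$$

Below this threshold we determine the min-max distance to the minimizer within a factor of two. When the smoothness constraint is slack, we determine it exactly (Theorem 3).

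| Method | Byzantine workers | Trusted loss at the server | Rounds |
|---|---|---|---|
| Accelerated S-DANE (Jiang et al., 2024) | no | no | $\sqrt{\tau/\mu}$ |
| Robust gradient descent (Allouah et al., 2023b) | yes | no | $H/\mu$ |
| Robust accelerated gradient (Gaucher et al., 2026) | yes | no | $\sqrt{H/\mu}$ |
| Robust proximal method (Gaucher et al., 2026) | yes | yes | $\tau_0/\mu$ |
| **This paper** | yes | no | $\sqrt{\tau/\mu}$ |

*Table 1: Round complexity for strongly convex objectives, up to logarithms and additive constants, with $f/n$ well inside the range each method tolerates. Here $\tau_0$ is the Hessian distance between the server's loss and $F$.*

### 1.2 Related work

Robust aggregation of gradients goes back to Blanchard et al. (2017). Karimireddy et al. (2022) and Allouah et al. (2023a) found the order of the error floor when gradient disagreement is bounded everywhere. Allouah et al. (2023b) allowed the disagreement to grow with $\|\nabla F\|$ and showed that this lowers the breakdown point. Ruan et al. (2026) analyze stochastic methods under that condition, and Toso et al. (2026) follow the disagreement along the iterates in regression.

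Under strong convexity, our assumptions imply the growth condition of Allouah et al. (2023b). Their analysis then gives convergence within a constant factor of (3), at the round complexity shown in Table 1. Without strong convexity, this reduction is unavailable.

The closest work is that of Gaucher et al. (2026), who treat robust aggregation as an inexact gradient oracle. One of their methods is accelerated but does not use similarity to save rounds. The other uses similarity through an auxiliary loss at the server and is not accelerated. Earlier, Ghosh et al. (2020) studied a robust approximate Newton method.

We use several known techniques.

- The corrected local subproblem is that of DANE (Shamir et al., 2014).
- Combining gradients taken at the separate local solutions is due to Jiang et al. (2024).
- The local solver follows Kovalev et al. (2022).
- Bounding heterogeneity along the trajectory, and closing a loop with the iterate error, is a technique of Patel et al. (2026) for Local SGD.

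## 2 Setting and Preliminaries

**Notation.** We fix any $\alpha_0<1/2$ and assume $f/n\le\alpha_0$ and $n-f\ge2$. The symbols $\lesssim$, $O(\cdot)$ and $C$ hide constants that depend only on $\alpha_0$. In particular, $\kappa\lesssim1$.

For vectors $(z_i)$, we write $\bar z$ for their mean over $\mathcal H$, and

$$\operatorname{rms}(z_i)=\Big(\frac1{n-f}\sum_{i\in\mathcal H}\|z_i\|^2\Big)^{1/2},\qquad \operatorname{sp}(z_i)=\operatorname{rms}(z_i-\bar z).$$

The spread $\operatorname{sp}$ is a seminorm and is at most $\operatorname{rms}$.

### 2.1 Regularity Assumptions and the Protocol

Each honest $F_i$ is convex and $H$-smooth. The average $F$ has a minimizer $x^\star$ with $\|x^\star\|\le B$, and $F^\star=F(x^\star)$.

In each round, the server broadcasts a message. Each honest worker then evaluates at most $K$ exact gradients of its own loss and replies. The Byzantine workers know the entire instance and history, and they may collude. The server holds no data but knows the parameters of the problem class.

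### 2.2 Data Heterogeneity Assumptions

Write $s(x)=\operatorname{sp}(\nabla F_i(x))$.

**Assumption 1.** $s(x^\star)\le\zeta_\star$.

**Assumption 2.** For all $x,y$, we have $\operatorname{sp}\big(\nabla F_i(x)-\nabla F_i(y)\big)\le\tau\|x-y\|$.

Assumption 2 always holds with $\tau=H$, so we take $\tau\le H$. It constrains only an average over workers, and every individual worker may have a Hessian far from that of $F$. Neither assumption bounds $s$ uniformly. We set

$$\Delta:=\min\{\kappa H,\sqrt\kappa\,\tau\}.$$

### 2.3 Robust Aggregation and the Algorithms

The server uses a rule $\operatorname{Agg}$ such that, for all inputs and every choice of $\mathcal H$,

$$\|\operatorname{Agg}(z_1,\dots,z_n)-\bar z\|\lesssim\sqrt\kappa\,\operatorname{sp}(z_i).\tag{4}$$

Nearest-neighbor mixing followed by the coordinate-wise trimmed mean satisfies (4) in polynomial time (Allouah et al., 2023a). Lemma 3 gives a rule with constant one, which we need only for the exact constants in Theorem 3.

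> **Algorithm 1: $\operatorname{Probe}(y,\lambda,h)$, two rounds.**
> 1. Collect the gradients at $y$ and broadcast $\hat g=\operatorname{Agg}(\nabla F_i(y))$.
> 2. Worker $i$ forms $\psi_i(x)=F_i(x)+\langle\hat g-\nabla F_i(y),x\rangle$. Let $x_i^\circ$ minimize $\psi_i+\frac\lambda2\|\cdot-y\|^2$. Using Lemma 2, the worker finds $x_i$ with
> $$\|\nabla\psi_i(x_i)+\lambda(x_i-y)\|\le h\|x_i^\circ-y\|,$$
> and sends $u_i=\nabla\psi_i(x_i)$.
> 3. Return $g=\operatorname{Agg}(u_i)$.

The main method uses a small constant $\rho_0\in(0,1]$, which is fixed in Lemma 5.

> **Algorithm 2: input $x_0$, $m>0$ and $L\in(0,H]$.**
>
> Set $h=\tau+m$, $\lambda=h/\rho_0$, $T=\lceil\sqrt{h/m}\rceil$, $a_k=k/(8\lambda)$, $A_k=\sum_{j\le k}a_j$ and $v_0=x_0$.
>
> *Accelerated phase.* For $k=1,\dots,T$, set
> $$y_k=\frac{A_{k-1}x_{k-1}+a_kv_{k-1}}{A_k},\qquad g_k=\operatorname{Probe}(y_k,\lambda,h),$$
> $$x_k=y_k-g_k/\lambda,\qquad v_k=v_{k-1}-a_kg_k.$$
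>
> *Finishing phase.* Set $z_0=x_T$ and $t_0=1$. While $t_j\lambda<L$, set
> $$z_{j+1}=z_j-\frac{\operatorname{Probe}(z_j,t_j\lambda,\sqrt{t_j}\,h)}{t_j\lambda},\qquad t_{j+1}=2t_j^{3/2}.$$
> Return the last $z_j$.

## 3 An Accelerated Upper Bound

A small adversarial displacement in a direction of curvature $H$ can increase $F$ a great deal. We therefore measure progress by the Moreau envelope

$$\Phi_\lambda(y)=\min_x\Big\{F(x)-F^\star+\frac\lambda2\|x-y\|^2\Big\}.$$

We write $p$ for the minimizing point and $G=\lambda(y-p)=\nabla F(p)$. The algorithm computes neither of them.

**Step 1: Separating two kinds of error.** The output of a probe differs from $G$ by a small constant fraction of $\|G\|$, plus a term of order $\sqrt\kappa\,s(p)$. A relative error of constant size could ruin acceleration if it were arbitrary. We show that the part caused by honest disagreement still leaves an approximate subgradient of $\Phi_\lambda$. Only the remaining part accumulates, and it carries a factor $\sqrt\kappa$ (Lemma 4).

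**Step 2: Bounding the disagreement along the trajectory.** The adversary's influence depends on $s(p)$, which we bound by either the distance or the suboptimality of $p$. Both quantities are in turn bounded by the adversary's earlier influence. When $m\ge\Delta$, this loop closes (Lemma 5).

**Step 3: Returning to the objective.** A larger $\lambda$ makes the honest solutions agree more closely. This reduces the displacement available to the adversary and permits a still larger $\lambda$. The finishing phase reaches $\lambda\ge H$ in a doubly logarithmic number of rounds, and at that point the envelope controls $F$ (Lemma 6).

**Theorem 1.** *Suppose $R\ge C\log\log(16K)$ for a sufficiently large constant $C$. Under Assumptions 1 and 2, Algorithm 2 with suitable inputs uses at most $R$ rounds of $K$ local gradients. Against every adversary, its output satisfies*

$$F(\hat x)-F^\star\lesssim\frac{HB^2}{K^2R^2}+\frac{\tau B^2}{R^2}+\sqrt\kappa\,\zeta_\star B+\Delta B^2.$$

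The proof is in Appendix C.

## 4 A Lower Bound and the Tightness of Our Rate

Call a coordinate *available* to a worker if it was nonzero in one of that worker's earlier gradients, or in any gradient or Byzantine message from an earlier round. A protocol is *zero-respecting* if each honest query uses only available coordinates, and the output uses only coordinates available after the last round. Algorithm 2, started at zero with the rule of Lemma 3, is zero-respecting.

**Theorem 2.** *For every protocol, even one with unlimited communication and randomness, there are an instance satisfying Assumptions 1 and 2 and an adversary such that*

$$\mathbb E[F(\hat x)]-F^\star\gtrsim\min\{\sqrt\kappa\,\zeta_\star B,HB^2\}+\Delta B^2.$$

*For zero-respecting protocols with $R$ rounds of $K$ local gradients, the right side can be increased by $HB^2/(K^2R^2)+\tau B^2/R^2$.*

Together, Theorems 1 and 2 establish (2).

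**The curvature floor.** The term $\Delta B^2$ is present even when $\zeta_\star=0$. In the hard instance, $f$ honest workers hold all the curvature in one direction. The Byzantine workers imitate them with the opposite minimizer. Smoothness limits the average curvature of such an instance to order $\kappa H$, and Assumption 2 limits it to $\sqrt\kappa\,\tau$. Thus $\Delta$ is, up to constants, the largest curvature that the adversary can cancel.

The argument with two indistinguishable instances follows Karimireddy et al. (2022) and Allouah et al. (2023b). Instances whose curvature is held by a rare client are also used by Patel et al. (2026) for serial SGD. The proof is in Appendix D.

## 5 The Exact Breakdown Point under Strong Convexity

Suppose now that $F$ is $\mu$-strongly convex. The individual losses need only be convex. Let $\varrho^\star$ be the min-max value of $(\mathbb E\|\hat x-x^\star\|^2)^{1/2}$ with unlimited rounds, in the limit $B\to\infty$. Define

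$$\Delta_\mu=\min\{\sqrt\kappa\,\tau,\ \kappa(H-\mu)\},\qquad \gamma=1-\sqrt\kappa\,\min\Big\{\frac\tau\mu,\sqrt{\frac H\mu-1}\Big\}.$$

The conditions $\Delta_\mu<\mu$, $\gamma>0$ and (3) are equivalent.

**Theorem 3.** *If (3) fails, then $\varrho^\star=\infty$, even when $\zeta_\star=0$. If (3) holds, then*

$$\frac{\sqrt\kappa\,\zeta_\star}{\mu-\Delta_\mu}\le\varrho^\star\le\frac{\sqrt\kappa\,\zeta_\star}{\gamma\mu}\le\frac{2\sqrt\kappa\,\zeta_\star}{\mu-\Delta_\mu}.$$

*In particular, if (3) holds and $\tau\le\sqrt\kappa(H-\mu)$, then $\varrho^\star=\sqrt\kappa\,\zeta_\star/(\mu-\sqrt\kappa\,\tau)$.*

*Moreover, suppose $\sqrt\kappa\,\tau<\mu$, and let $\eta\in(0,\frac12]$ and $\varepsilon\in(0,B/2]$. There is a deterministic protocol that attains*

$$\|\hat x-x^\star\|^2\le\varepsilon^2+\frac{\kappa\zeta_\star^2}{(1-\eta)\gamma^2\mu^2}$$

*in $\operatorname{poly}(1/\eta,1/\gamma)\,(1+\sqrt{\tau/\mu})\log(B/\varepsilon)$ rounds, when local computation is not capped. Its number of gradients per worker obeys the same bound with $H$ in place of $\tau$.*

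The proof is in Appendix E.

## 6 Discussion

Under second-order heterogeneity, Byzantine workers limit the attainable accuracy. They do not change the order of communication or computation needed to reach it, apart from an additive doubly logarithmic number of rounds. We do not know whether those extra rounds are necessary.

Our results assume exact local gradients, and the optimal rate with gradient noise remains to be determined. The server runs in polynomial time in Theorem 1 and in Corollary 1 below. The aggregation rule that we use for the exact constants in Theorem 3 ranges over all subsets of size $n-f$.

---

## Appendix A. Useful Prior Results and Technical Context

### A.1 The Moreau envelope

The function $\Phi_\lambda$ is nonnegative, vanishes at $x^\star$, and is nondecreasing in $\lambda$. Its definition and the nonexpansiveness of the proximal map give

$$\Phi_\lambda(y)=F(p)-F^\star+\frac{\|G\|^2}{2\lambda},\qquad\|p-x^\star\|\le\|y-x^\star\|.\tag{5}$$

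For $\lambda=H$, smoothness gives $F(y)\le F(p)+\frac{3H}2\|y-p\|^2$. Hence

$$F(y)-F^\star\le3\Phi_H(y).\tag{6}$$

If $F$ is $\mu$-strongly convex, minimizing $\frac\mu2\|x-x^\star\|^2+\frac\mu2\|x-y\|^2$ over $x$ gives

$$\Phi_\mu(y)\ge\frac\mu4\|y-x^\star\|^2.\tag{7}$$

### A.2 Gradient disagreement

**Lemma 1.** *For all $x,y$, we have $s(y)\le s(x)+\tau\|x-y\|$ and*

$$s(x)\le\zeta_\star+\min\Big\{\tau\|x-x^\star\|,\ \sqrt{2H(F(x)-F^\star)}\Big\}.$$

*If $F$ is $\mu$-strongly convex and $\gamma>0$, then with $r=\|x-x^\star\|$,*

$$\langle\nabla F(x),x-x^\star\rangle-\sqrt\kappa\,s(x)\,r\ge\gamma\mu r^2-\sqrt\kappa\,\zeta_\star r.\tag{8}$$

*Proof.* The first claim is the triangle inequality. Put $d_i=\nabla F_i(x)-\nabla F_i(x^\star)$, so that $s(x)\le\zeta_\star+\operatorname{sp}(d_i)$. Assumption 2 gives $\operatorname{sp}(d_i)\le\tau\|x-x^\star\|$. Averaging the standard co-coercivity inequalities gives

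$$\operatorname{rms}(d_i)^2\le2H(F(x)-F^\star),\qquad\operatorname{rms}(d_i)^2\le H\langle\nabla F(x),x-x^\star\rangle.$$

This proves the second claim.

For (8), assume $r>0$ and write $\langle\nabla F(x),x-x^\star\rangle=\chi r^2$, where $\chi\ge\mu$. Since $\|\bar d\|\ge\chi r$, we have $\operatorname{sp}(d_i)^2\le\chi(H-\chi)r^2$. Combining this with $\operatorname{sp}(d_i)\le\tau r$ yields

$$\sqrt\kappa\operatorname{sp}(d_i)\le\sqrt\kappa\,\chi r\min\{\tau/\mu,\sqrt{H/\mu-1}\}=(1-\gamma)\chi r.$$

The left side of (8) is therefore at least $\gamma\chi r^2-\sqrt\kappa\,\zeta_\star r$. ∎

### A.3 The local solver

**Lemma 2.** *Step 2 of Algorithm 1 can be carried out with $O(1+\sqrt{H/h})$ gradient evaluations.*

*Proof.* We use two published guarantees for a convex $L'$-smooth function $\varphi$ with minimizer $x^\circ$, starting from a point $w$.

- After $N$ steps, the method of Nesterov (1983) has suboptimality $O(L'\|w-x^\circ\|^2/N^2)$.
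- After $N$ steps, OGM-G (Kim and Fessler, 2021) has squared gradient norm $O(L'(\varphi(w)-\varphi(x^\circ))/N^2)$.

Running them in sequence from $y$ gives gradient norm $O(L'\|y-x^\circ\|/N^2)$, as in Kovalev et al. (2022). If $\lambda<2H$, apply this to $\varphi=\psi_i+\frac\lambda2\|\cdot-y\|^2$ with $L'=3H$.

If $\lambda\ge2H$, iterate the map $x\mapsto y-\nabla\psi_i(x)/\lambda$ from $y$. It contracts by the factor $H/\lambda$. After $N\ge1$ steps, the gradient norm is at most

$$(H+\lambda)(H/\lambda)^N\|y-x^\circ\|\le3H2^{-N}\|y-x^\circ\|.$$

In both cases $N=O(1+\sqrt{H/h})$ suffices. ∎

### A.4 Aggregation with constant one

Allouah et al. (2023a) showed that the constant in (4) cannot be below one. We include a short proof that one is attainable. For $S\subseteq[n]$, let $\bar z_S$ be the mean over $S$, and let $V_S=|S|^{-1}\sum_{i\in S}\|z_i-\bar z_S\|^2$.

**Lemma 3.** *For any $z_1,\dots,z_n$, their convex hull contains a point $c$ such that $\|c-\bar z_S\|^2\le\kappa V_S$ for every $S$ of size $N=n-f$.*

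*Proof.* By the minimax theorem, it suffices to show that every random set $S$ of size $N$ satisfies

$$V:=\mathbb E\|\bar z_S-\mathbb E\bar z_S\|^2\le\kappa\,\mathbb EV_S.$$

Translate so that $\mathbb E\bar z_S=0$, and let $\pi_i=\Pr(i\in S)$. Then $\sum_i(1-\pi_i)=f$ and $N^{-1}\sum_i\pi_i\|z_i\|^2=\mathbb EV_S+V$. Two applications of Cauchy–Schwarz give

$$V=\frac1N\sum_i\big\langle z_i,\mathbb E[(\mathbf 1_{i\in S}-\pi_i)\bar z_S]\big\rangle\le\frac{\sqrt V}N\sum_i\|z_i\|\sqrt{\pi_i(1-\pi_i)}\le\sqrt{V(\mathbb EV_S+V)\frac fN}.$$

Thus $(N-f)V\le f\,\mathbb EV_S$, which is the claim. ∎

## Appendix B. Technical Lemmas for Our Upper Bounds

### B.1 What a probe returns

**Lemma 4.** *Let $h>0$ with $\tau\le h\le\lambda$, and let $g=\operatorname{Probe}(y,\lambda,h)$. Put*

$$\rho=h/\lambda,\qquad E=\sqrt\kappa\,s(p),\qquad W=E+\rho\|G\|.$$

*There is a vector $q$ such that*

$$\|g-G\|\lesssim W,\qquad\|g-q\|\lesssim E+\sqrt\kappa\,\rho\|G\|,\tag{9}$$

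*and, for every $z$,*

$$\Phi_\lambda(z)\ge\Phi_\lambda(y)+\langle q,z-y\rangle-CW^2/\lambda.\tag{10}$$

*Proof.* Let $e=\hat g-\nabla F(y)$. By (4), Lemma 1 and $\|p-y\|=\|G\|/\lambda$,

$$\|e\|\lesssim\sqrt\kappa\,s(y)\le E+\sqrt\kappa\,\rho\|G\|.$$

For honest $i$, define

$$b_i=\nabla\psi_i(p)-G,\qquad w_i=u_i-G,\qquad r_i=u_i+\lambda(x_i-y).$$

We have $\bar b=e$, and Assumption 2 gives $\operatorname{sp}(b_i)\le\rho\|G\|$. Hence $\operatorname{rms}(b_i)\lesssim W$.

The local subproblem is $\lambda$-strongly convex and has gradient $b_i$ at $p$. Thus $\|x_i^\circ-p\|\le\|b_i\|/\lambda$. The accuracy of the local solver gives $\|r_i\|\le\rho(\|G\|+\|b_i\|)$, so $\operatorname{rms}(r_i)\lesssim W$.

Since $\lambda(x_i-p)=r_i-w_i$, monotonicity of $\nabla\psi_i$ gives

$$0\le\lambda\langle u_i-\nabla\psi_i(p),x_i-p\rangle=\langle w_i-b_i,r_i-w_i\rangle=\tfrac14\|b_i-r_i\|^2-\big\|w_i-\tfrac{b_i+r_i}2\big\|^2.\tag{11}$$

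It follows that $\|w_i\|\le\|b_i\|+\|r_i\|$. Both $\|\bar u-G\|$ and $\operatorname{sp}(u_i)$ are therefore $O(W)$, and (4) gives $\|g-\bar u\|\lesssim\sqrt\kappa\,W$. Setting $q=\bar u-e$ proves (9), and also $\|q-G\|\lesssim W$.

For (10), use convexity first at $x_i$ and then at $p$. For every $x$,

$$\psi_i(x)\ge\psi_i(x_i)+\langle u_i,x-x_i\rangle\ge\psi_i(p)+\langle u_i,x-p\rangle-\langle u_i-\nabla\psi_i(p),x_i-p\rangle.$$

By (11), the last inner product is at most $\|b_i-r_i\|^2/(4\lambda)$. The honest average of the $\psi_i$ is $F+\langle e,\cdot\rangle$, so

$$F(x)\ge F(p)+\langle q,x-p\rangle-CW^2/\lambda.$$

Add $\frac\lambda2\|x-z\|^2-F^\star$ to both sides and minimize over $x$. Using (5) and $z-p=z-y+G/\lambda$, we obtain

$$\Phi_\lambda(z)\ge\Phi_\lambda(y)+\langle q,z-y\rangle-\frac{\|q-G\|^2}{2\lambda}-\frac{CW^2}\lambda.$$

This proves (10). ∎

### B.2 The accelerated phase

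Write $D_0=\|x_0-x^\star\|$ and $\mathcal E=mD_0^2+\kappa\zeta_\star^2/m$.

**Lemma 5.** *There is a constant $\rho_0$ such that, whenever $m\ge\Delta$,*

$$\Phi_\lambda(x_T)+m\|x_T-x^\star\|^2\lesssim\mathcal E.$$

*Proof.* Until $\rho_0$ is fixed at the end of the proof, hidden constants do not depend on it.

We have $A_k=k(k+1)/(16\lambda)$ and $h/m\le T^2\le4h/m$. Also $\kappa\tau\lesssim\Delta\le m$, because $\tau\le H$ and $\kappa\lesssim1$. Consequently,

$$a_k^2\le\frac{A_k}{4\lambda},\qquad\frac{\rho_0}{16m}\le A_T\le\frac{\rho_0}{2m},\qquad\kappa T\lesssim1.\tag{12}$$

Let $p_k,G_k,E_k,W_k,q_k$ be the quantities of Lemma 4 at $y_k$. Define $P_0=D_0^2/2$ and

$$P_k=A_k\Big(F(p_k)-F^\star+\frac\lambda2\|x_k-p_k\|^2\Big)+\frac12\|v_k-x^\star\|^2.$$

The expression in parentheses is at least $\Phi_\lambda(x_k)$. By (5), it equals

$$\Phi_\lambda(y_k)-\frac{\|G_k\|^2}{2\lambda}+\frac{\|g_k-G_k\|^2}{2\lambda}.$$

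*One step.* Apply (10) at $x_{k-1}$ with weight $A_{k-1}$, and at $x^\star$ with weight $a_k$. This gives

$$A_k\Phi_\lambda(y_k)\le A_{k-1}\Phi_\lambda(x_{k-1})+a_k\langle q_k,v_{k-1}-x^\star\rangle+CA_kW_k^2/\lambda.$$

Expand $\|v_k-x^\star\|^2$, and use $\frac12a_k^2\|g_k\|^2\le\frac{A_k}{4\lambda}(\|G_k\|^2+\|g_k-G_k\|^2)$. We obtain

$$P_k-P_{k-1}\le-\frac{A_k}{4\lambda}\|G_k\|^2+\frac{CA_kW_k^2}\lambda+a_k\|g_k-q_k\|\sqrt{2P_{k-1}}.$$

For small $\rho_0$, the second term is at most $\frac{A_k}{8\lambda}\|G_k\|^2+CA_kE_k^2/\lambda$. By (9), (12) and Young's inequality, the third term is at most

$$Ca_kE_k\sqrt{P_{k-1}}+\frac{A_k}{16\lambda}\|G_k\|^2+C\kappa\rho_0^2P_{k-1}.$$

Therefore

$$P_k+\frac{A_k}{16\lambda}\|G_k\|^2\le P_{k-1}+C\Big(\frac{A_kE_k^2}\lambda+a_kE_k\sqrt{P_{k-1}}+\kappa\rho_0^2P_{k-1}\Big).\tag{13}$$

*Disagreement controls the potential.* Define the finite quantities

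$$U=\max_{0\le k\le T}\Big\{P_k+\sum_{j\le k}\frac{A_j\|G_j\|^2}{16\lambda}\Big\},\qquad Z=\max_{1\le k\le T}\sqrt{A_kA_T}\,E_k.$$

Since $\sum_ka_k/\sqrt{A_k}\le2\sqrt{A_T}$ and $T/(\lambda A_T)\le8$,

$$\sum_ka_kE_k\le2Z,\qquad\sum_kA_kE_k^2/\lambda\le8Z^2.$$

Summing (13) and using $\kappa T\lesssim1$ gives $U\le D_0^2/2+C(Z^2+Z\sqrt U+\rho_0^2U)$. For small $\rho_0$, it follows that

$$U\lesssim D_0^2+Z^2.\tag{14}$$

*The potential controls the distance.* Let $D$ be the largest distance from $x^\star$ to any $x_k$ or $p_k$. Every $v_k$ is within $\sqrt{2U}$ of $x^\star$, and $y_k$ is a convex combination of $x_{k-1}$ and $v_{k-1}$. Induction using (5) and (9) gives

$$D\le\sqrt{2U}+\sum_k\frac{\|g_k-G_k\|}\lambda\lesssim\sqrt U+\sum_k\frac{E_k}\lambda+\sum_k\frac{\|G_k\|}\lambda.$$

The sum involving $E_k$ is at most $16Z$, because $1/\lambda\le8a_k$. The last sum is $O(\sqrt U)$ by Cauchy–Schwarz, because $\sum_kk^2\|G_k\|^2/\lambda^2\le256U$ and $\sum_kk^{-2}\le2$. Hence

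$$D^2\lesssim D_0^2+Z^2.\tag{15}$$

*Closing the loop.* Lemma 1 and $A_k(F(p_k)-F^\star)\le U$ give

$$Z^2\le2A_T^2\kappa\zeta_\star^2+\min\big\{2(A_T\sqrt\kappa\,\tau)^2D^2,\ 4A_T\kappa H\,U\big\}.$$

By (12), $A_T\Delta\le\rho_0/2$. Use the entry of the minimum that corresponds to $\Delta$, together with (14) or (15). This yields

$$Z^2\le\kappa\zeta_\star^2/m^2+C\rho_0(D_0^2+Z^2).$$

Now fix $\rho_0$ small enough for the earlier steps and for $C\rho_0\le1/2$. Then $Z^2$, $U$ and $D^2$ are all $O(\mathcal E/m)$. Finally, $\Phi_\lambda(x_T)\le U/A_T\lesssim\mathcal E$. ∎

### B.3 The finishing phase

**Lemma 6.** *If $m\ge\Delta$, the output $\hat x$ of Algorithm 2 satisfies $\Phi_L(\hat x)\lesssim\mathcal E$.*

*Proof.* Set

$$\lambda_j=t_j\lambda,\qquad\phi_j=\Phi_{\lambda_j}(z_j),\qquad d_j=\|z_j-x^\star\|,\qquad M_j=\phi_j+md_j^2+\kappa\zeta_\star^2/m.$$

Lemma 5 gives $M_0\lesssim\mathcal E$. Consider the probe at $z_j$, for which $\rho=\rho_0/\sqrt{t_j}$. By Lemma 1, (5) and $\Delta\le m$,

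$$E^2\lesssim\kappa\zeta_\star^2+\min\{\kappa\tau^2d_j^2,\ \kappa H\phi_j\}\le mM_j.$$

Also $\|G\|^2\le2t_j\lambda\phi_j$. Since $m\le\lambda$, Lemma 4 gives $\|g-G\|^2\lesssim\lambda M_j$.

We have $z_{j+1}=p+(G-g)/\lambda_j$. Using $p$ in the minimum that defines $\phi_{j+1}$,

$$\phi_{j+1}\le\phi_j+\frac{\lambda_{j+1}}{2\lambda_j^2}\|g-G\|^2=\phi_j+\frac{\|g-G\|^2}{\sqrt{t_j}\,\lambda}\le\phi_j+\frac{CM_j}{\sqrt{t_j}}.$$

The triangle inequality gives $\sqrt m\,d_{j+1}\le\sqrt m\,d_j+C\sqrt{M_j}/t_j$. Hence $M_{j+1}\le(1+C/\sqrt{t_j})M_j$.

Because $t_j\ge2^j$, the product of these factors is bounded. At termination $\lambda_j\ge L$, so $\Phi_L(z_j)\le\phi_j\lesssim\mathcal E$. ∎

## Appendix C. Proofs of Our Upper Bounds

**Proposition 1 (General form of Theorem 1).** *Let $m>0$ satisfy $m\ge\Delta$, and let $L\le H$. Against every adversary, Algorithm 2 returns $\hat x$ with*

$$\Phi_L(\hat x)\lesssim m\|x_0-x^\star\|^2+\kappa\zeta_\star^2/m.$$

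*It communicates $O\big(1+\sqrt{\tau/m}+\log\log(3+L/m)\big)$ times and uses $O(1+\sqrt{H/m})$ gradients per worker.*

*Proof.* The error bound is Lemma 6. The accelerated phase makes $T\lesssim1+\sqrt{\tau/m}$ probes. For $j\ge1$ we have $\log t_j\ge(3/2)^{j-1}\log2$, so the finishing phase makes $J\lesssim1+\log\log(3+L/m)$ probes.

By Lemma 2 and $\tau\le H$, the number of gradients is at most a constant times

$$T\big(1+\sqrt{H/h}\big)+J+\sqrt{H/h}\sum_jt_j^{-1/4}\lesssim1+\sqrt{H/m}.\qquad∎$$

**Proof of Theorem 1.** Take $x_0=0$, $L=H$ and

$$m=\Delta+\frac{\sqrt\kappa\,\zeta_\star}B+C_1\Big(\frac\tau{R^2}+\frac H{K^2R^2}\Big),$$

where $C_1\ge1$ is a large constant. Spread each local computation of $k$ gradients over $\lceil k/K\rceil$ rounds. By Proposition 1, the total number of rounds is

$$O\big(1+R/\sqrt{C_1}+\log\log(3+K^2R^2)\big).$$

This is at most $R$ when $C_1$ and the constant in the theorem are large enough. By (6), the error is $O(mB^2+\kappa\zeta_\star^2/m)$. This is $O(mB^2)$, since $m\ge\sqrt\kappa\,\zeta_\star/B$. ∎

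**Corollary 1.** *There is a constant $c_0>0$ with the following property. If $F$ is $\mu$-strongly convex and $\Delta\le c_0\mu$, then $j$ consecutive runs of Algorithm 2 give*

$$\|\hat x-x^\star\|\le2^{-j}\|x_0-x^\star\|+C\sqrt\kappa\,\zeta_\star/\mu.$$

*Each run communicates $O(1+\sqrt{\tau/\mu})$ times and uses $O(\sqrt{H/\mu})$ gradients per worker.*

*Proof.* Take $m=c_0\mu$ and $L=\mu$. By (7) and Proposition 1, one run has squared distance at most $Cc_0D_0^2+C\kappa\zeta_\star^2/(c_0\mu^2)$. Choose $c_0$ with $Cc_0\le1/4$, take square roots, and iterate. ∎

## Appendix D. Proofs of Our Lower Bounds

### D.1 Two indistinguishable instances

**Lemma 7.** *Let $f\ge1$, $0<\mu\le H$ and $0\le\beta\le\min\{\mu,\Delta_\mu\}$. Suppose $r\ge0$ satisfies $(\mu-\beta)r\le\sqrt\kappa\,\zeta_\star$. For every protocol, there are a one-dimensional instance satisfying Assumptions 1 and 2 and an adversary such that*

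$$F(x)-F^\star=\frac\mu2(x-x^\star)^2,\qquad|x^\star|=r,\qquad\mathbb E(\hat x-x^\star)^2\ge r^2.$$

*Proof.* Partition the workers into a core of size $n-2f$ and two groups $S_+,S_-$ of size $f$. Give the core the loss $\frac12(\mu-\beta)x^2$, and give $S_\pm$ the loss

$$\frac12\Big(\mu+\frac\beta\kappa\Big)x^2\mp\frac{1+\kappa}\kappa\mu rx.$$

All these losses are convex and $H$-smooth.

In instance $\pm$, the honest workers are the core and $S_\pm$. They have weights $1/(1+\kappa)$ and $\kappa/(1+\kappa)$, so $F(x)=\frac\mu2x^2\mp\mu rx$ and $x^\star=\pm r$.

The honest curvatures differ from $\mu$ by $-\beta$ and $\beta/\kappa$. The mean square of these differences is $\beta^2/\kappa\le\tau^2$. The honest gradients at $x^\star$ are $\pm(\mu-\beta)r$ and $\mp(\mu-\beta)r/\kappa$. Their mean square is $(\mu-\beta)^2r^2/\kappa\le\zeta_\star^2$. Both assumptions therefore hold.

The remaining group is Byzantine and follows the protocol with its assigned loss. The output then has the same law in both instances. The claim follows from $\frac12[(\hat x-r)^2+(\hat x+r)^2]\ge r^2$. ∎

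### D.2 Proof of Theorem 2

It suffices to prove each nonzero term separately, since their sum is at most four times their maximum.

*The floor.* Apply Lemma 7 with $r=B$, which gives error at least $\mu B^2/2$.

- The choice $\beta=0$ and $\mu=\min\{H,\sqrt\kappa\,\zeta_\star/B\}$ gives the first term.
- The choice $\beta=\mu=\min\{\sqrt\kappa\,\tau,\kappa H/(1+\kappa)\}\gtrsim\Delta$ gives the second.

*The adversary-free terms.* These follow from the usual chain constructions (Arjevani and Shamir, 2015; Woodworth et al., 2021; Patel et al., 2024). We give the argument to verify our assumptions. The Byzantine workers send zeros.

In dimension $d$, put $x_0:=B/\sqrt d$ and $\omega_j(x)=(x_j-x_{j-1})^2$ for $1\le j\le d$. All the $\omega_j$ vanish at a common point of norm $B$, so Assumption 1 holds for the losses below. If $x_d=0$, then Cauchy–Schwarz gives $\sum_j\omega_j(x)\ge B^2/d^2$.

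First give every honest worker the $H$-smooth loss $\frac H8\sum_j\omega_j$. Each gradient evaluation makes at most one new coordinate available. With $d=KR+1$, the output has $x_d=0$, so its error is at least $HB^2/(8d^2)$.

Next split the honest workers into two groups, each containing at least a third of them. Give one group $\frac\tau4\sum_{j\text{ odd}}\omega_j$ and the other $\frac\tau4\sum_{j\text{ even}}\omega_j$. These losses are $\tau$-smooth, so Assumption 2 holds. No worker holds two consecutive terms, so each round makes at most one new coordinate available. With $d=R+1$, the error is at least $\tau B^2/(12d^2)$. ∎

## Appendix E. Proof of Theorem 3

**Lower bounds.** If $\Delta_\mu\ge\mu$, Lemma 7 applies with $\beta=\mu$ and every $r$. Hence $\varrho^\star=\infty$. Otherwise, take $\beta=\Delta_\mu$ and $r=\sqrt\kappa\,\zeta_\star/(\mu-\Delta_\mu)$.

**Comparing the expressions.** The inequality $\sqrt{\kappa\mu(H-\mu)}\le\frac12(\mu+\kappa(H-\mu))$ gives $\gamma\mu\ge(\mu-\Delta_\mu)/2$ under (3). Also $\gamma\mu\ge\mu-\sqrt\kappa\,\tau$, so the bounds on $\varrho^\star$ coincide when $\Delta_\mu=\sqrt\kappa\,\tau$. It remains to construct a protocol when $\gamma>0$.

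**The protocol.** We use an inexact proximal point iteration (Rockafellar, 1976), started at zero. For a large constant $C_2$, set

$$\Lambda=\mu+\frac{C_2\kappa\tau^2}{\eta\gamma\mu},\qquad\theta=\frac{\gamma\mu}\Lambda\le1,\qquad\delta=\sqrt{\frac{\eta\theta}{18}},\qquad\varrho=\frac{\sqrt\kappa\,\zeta_\star}{\gamma\mu}.$$

These choices give

$$\sqrt\kappa\,\tau/\Lambda\le\sqrt{18/C_2}\;\delta.\tag{16}$$

At the current point $y$, the server aggregates the gradients by the rule of Lemma 3 and broadcasts the result $\hat g$. The error $e=\hat g-\nabla F(y)$ satisfies $\|e\|\le\sqrt\kappa\,s(y)$. The workers then form the losses

$$\widetilde F_i(x)=F_i(x)+\langle\hat g-\nabla F_i(y),x\rangle+\frac\Lambda2\|x-y\|^2.$$

Let $p$ minimize their honest average, and put $\ell=\|p-y\|$.

This instance is $\Lambda$-strongly convex and $(H+\Lambda)$-smooth. It satisfies Assumption 2 with $\tau$, and Assumption 1 with $\tau\ell$ in place of $\zeta_\star$. By (16), Corollary 1 applies to it when $C_2$ is large. After $\lceil\log_2(2/\delta)\rceil$ runs from $y$, we obtain the next point $y^+$, which satisfies

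$$\|y^+-p\|\le\big(\delta/2+C\sqrt\kappa\,\tau/\Lambda\big)\ell\le\delta\ell.$$

**Contraction.** Write $r=\|p-x^\star\|$. Optimality of $p$ gives $y-p=(\nabla F(p)+e)/\Lambda$. By Lemma 1, $\|e\|\le\sqrt\kappa\,s(p)+\sqrt\kappa\,\tau\ell$. Using (8) and (16),

$$\begin{aligned}\|y-x^\star\|^2&=r^2+\ell^2+\frac2\Lambda\langle\nabla F(p)+e,p-x^\star\rangle\\&\ge r^2+\ell^2+2\theta(r^2-\varrho r)-2\delta\ell r\\&\ge(1+\theta)r^2+\ell^2-2\delta\ell r-\theta\varrho^2.\end{aligned}$$

Put $\theta'=(1-\eta)\theta$. Since $\|y^+-x^\star\|\le r+\delta\ell$ and $\delta\le1/2$,

$$(1+\theta')\|y^+-x^\star\|^2\le(1+\theta')r^2+4\delta\ell r+\ell^2/2.$$

Subtract this from the previous inequality and use $\theta-\theta'=18\delta^2$:

$$\|y-x^\star\|^2+\theta\varrho^2-(1+\theta')\|y^+-x^\star\|^2\ge\tfrac12(6\delta r-\ell)^2\ge0.$$

After $t$ outer steps, the squared distance is therefore at most

$$(1+\theta/2)^{-t}B^2+\frac{\varrho^2}{1-\eta}.$$

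Letting $t\to\infty$ and then $\eta\to0$ proves $\varrho^\star\le\varrho$.

**Cost.** If $\sqrt\kappa\,\tau<\mu$, then $\theta\gtrsim\eta\gamma^2$. It suffices to take $t=O(\theta^{-1}\log(B/\varepsilon))$. Since $\Lambda\ge\mu$, each outer step uses $O((1+\sqrt{\tau/\mu})\log(2/\delta))$ rounds and $O(\sqrt{H/\mu}\log(2/\delta))$ gradients per worker. This gives the stated bounds. ∎
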